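\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Reconstruction from unregistered multi-view measurements]{Near-optimal image reconstruction from unregistered multi-view measurements in polynomial time}
\author{Claude}
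\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that images of one scene, taken from unknown viewpoints, can be reconstructed in polynomial time from nearly as few linear measurements as if the viewpoints were known. Following Puy and Vandergheynst, each of the $\ell$ images is a geometrically transformed copy of a common background, altered by its own foreground. Suppose that the background has $k$ nonzero wavelet coefficients, that each foreground occupies $s$ pixels, and that the transformations are bi-Lipschitz, stably invertible and described by a fixed number of parameters. Then $k/\ell+s+1$ non-adaptive measurements per view suffice, up to logarithmic factors, and this is optimal up to such factors. No initialization, reference view, incoherence or genericity assumption is needed. The reconstruction error is within a logarithmic factor of the modeling error, and within a constant factor when $k/\ell+s$ is at least a fixed power of the number of pixels. The same algorithm handles piecewise transformations, opaque occluders and smooth non-parametric deformations, still in polynomial time. It does not begin by registering the views. Instead, it uses randomly masked measurements to assemble lists of candidate patches, from small squares to large ones.
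\end{abstract}

\maketitle

\section{Introduction}

Cameras that look at the same scene record the same information many times. Compressed sensing suggests that they could share the cost of the acquisition: if the scene has $k$ degrees of freedom and there are $\ell$ cameras, about $k/\ell$ measurements per camera should be enough. With calibrated cameras, this is a linear inverse problem. Without calibration, the problem is circular. The views can be combined only once they are aligned, and none of them can be reconstructed separately in order to align it.

Consider, for instance, a single-pixel camera on a moving platform. It collects a handful of measurements, moves in an unknown way, and starts again, while objects pass in front of the scene. After many such steps, the data contain enough equations to determine the scene. However, the number of possible trajectories is exponential in the number of steps, and local optimization comes with no assurance of finding the right one.

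We prove here that suitable random measurements remove this obstruction, whatever the content of the scene.

\subsection{Problem formulation}

The views $v_1,\ldots,v_\ell$ are images on the grid $G=\{0,\ldots,N-1\}^2$, where $N=2^H$, $H\geq1$, and $n=N^2$. The background $x_0$ is an image on $G_0=\{0,\ldots,N_0-1\}^2$, where $N_0=2^{H_0}\leq N$. Our starting point is the model of Puy and Vandergheynst \cite{PV}, with a modeling error $w_j$ added:
\begin{equation}\label{eq:model}
y_j=A_jv_j+\eps_j\in\R^m,\qquad v_j=S(\theta_j)x_0+x_j+w_j,\qquad j=1,\ldots,\ell .
\end{equation}
Here $A_j$ is the measurement matrix of the $j$th observer, $\eps_j$ is noise, $x_j$ is a foreground image, and $\theta_j$ is an unknown pose. The matrix $S(\theta)$ applies a geometric transformation $\tau_\theta$. Typically,
\begin{equation}\label{eq:interp}
S(\theta)_{ui}=\varphi\big(\tau_\theta(u)-i\big),\qquad u\in G,\ i\in G_0,
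\end{equation}
for an interpolation kernel $\varphi$.

The matrices $A_j$ are chosen in advance, and every observer has the same budget $m$. We want to estimate $v=(v_1,\ldots,v_\ell)$ from $y_1,\ldots,y_\ell$, with $m$ as small as possible. We measure the error on the views, as in the compressed sensing experiments of \cite{PV}, because the decomposition \eqref{eq:model} need not be unique. For example, the pose of a symmetric background is not determined.

\subsection{Related works}

For aligned signals, sharing measurements between sensors is the subject of distributed compressed sensing \cite{DCS}. For unknown poses, Park and Wakin \cite{PW} estimate the cameras and the scene jointly by manifold lifting. Puy and Vandergheynst \cite{PV} add foregrounds to the model and minimize a non-convex functional by alternating descent, from coarse to fine scales. They prove convergence to a critical point, which gives no bound on the error or on $m$. They also point out two limitations: their transformations are global, and the pose update may become intractable when there are many parameters. Related alternating schemes are used for non-rigid motion in MRI \cite{LDJ}.

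The problem is easier if a template or a fully encoded reference view is available \cite{smashed,TF}. It is also easier for two signals related by a cyclic shift, which can be read from suitable Fourier coefficients \cite{OEYS} or tested by algebraic fingerprints \cite{AGMP}. These last methods are tied to translations. General guarantees for signals on manifolds, such as \cite{HB}, assume that one can project onto the model. For \eqref{eq:model}, that projection is the joint alignment problem itself.

The closest theory concerns multi-reference alignment, where cyclic shifts of a signal are observed in white noise. Efficient moment methods exist for generic signals \cite{Perry,WW}. In high dimension, Romanov, Bendory and Ordentlich \cite{RBO} prove that unknown shifts of a Gaussian signal cost asymptotically nothing once the signal-to-noise ratio exceeds a multiple of $\log n$. Their estimator takes exponential time, and they observe that aligning two observations directly requires a ratio of order $\sqrt n$. In their normalization, $m$ dense random measurements correspond to a ratio of about $m$. We avoid this difficulty through the design of the measurements, and make no claim about their white noise model.

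Several of our ingredients are classical. We project a back-projected residual onto a model set, as in iterative hard thresholding \cite{BD}, with new measurements in each round, as in \cite{GLPS}. We optimize over dyadic partitions by dynamic programming \cite{Donoho}. Describing a large block by the names of its sub-blocks goes back to Karp, Miller and Rosenberg \cite{KMR}. Covering an object by random fragments is the principle of shotgun sequencing \cite{LW}.

\subsection{Main contribution and organization of the paper}

We give random matrices, whose entries are $0$ or $\pm1$ up to a scaling of the rows, and a polynomial-time algorithm that stably solves \eqref{eq:model} with
\[
m\approx k/\ell+s+1
\]
measurements per view, up to logarithmic factors. We also show that $m$ must be of order at least $k/\ell+s$, even with known poses. As an extreme case, $n$ unknown translates of an \emph{arbitrary} image can be reconstructed from a polylogarithmic number of measurements of each. We know of no earlier polynomial-time method with a stable guarantee for all backgrounds at this rate, even for translations.

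The main theorem allows the pose to change from one part of a view to another. It therefore addresses both limitations mentioned above: the number of pieces enters the number of measurements linearly, and does not enter the exponent of the running time.

Section \ref{sec:method} describes the general model, the measurements and the algorithm. Section \ref{sec:analysis} contains the recovery theorem, its applications and the lower bound. We conclude in Section \ref{sec:conclusion}. A concentration lemma and two of the applications are proved in the appendices.

\subsection{Notations and definitions}

We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{z}_X=\norm{z|_X}$. For a family of vectors, $\norm{v}^2=\sum_j\norm{v_j}^2$. Distances $|u-u'|$ in the plane are taken in the maximum norm. A number $\rho\geq2$ bounds all structural constants. The letter $C$ denotes constants that depend only on $\rho$, unless stated otherwise.

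A dyadic square of \emph{height} $h$ has side $2^h$. \emph{Splitting} it means replacing it by its four children. The dyadic squares of $G$ are called \emph{tiles}, and those of $G_0$ are called \emph{nodes}.

For each dyadic square $X$ we fix a subspace $V_X\subset\R^X$ that contains the constants and has dimension at most $\rho$. An image $z$ is \emph{$k$-simple} if, at each height, $z|_X\in V_X$ for all but at most $k$ squares $X$. The reader may take $V_X$ to be the constants. An image is then $k$-simple whenever it has at most $k$ nonzero Haar coefficients, or at most $k$ nonzero differences between adjacent pixels. For a Daubechies basis, let $V_X$ be spanned by the restrictions of the scaling functions at the scale of $X$. Each finer wavelet meets a bounded number of such squares, so $k$-sparse images are $O(k)$-simple.

\section{A patch assembly technique}\label{sec:method}

We first define the scenes with which the reconstruction will be compared. We then present the measurements and the two steps that make up one round of the algorithm.

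\subsection{Views as mosaics of transformed patches}

The decoder is given a finite, non-empty set $\Theta$ of poses. Continuous families are discretized in Section \ref{sec:examples}. Each pose comes with a warping matrix $S(\theta)\in\R^{G\times G_0}$ and an unwarping matrix $B(\theta)\in\R^{G_0\times G}$. One should think of $B(\theta)$ as a left inverse of $S(\theta)$.

\begin{definition}\label{def:model}
A \emph{$(k,P)$-model} consists of a $k$-simple background $x_0$ and of the data (i) and (ii) for each view $j$, subject to (iii) and (iv).
\begin{enumerate}
\item[(i)] A partition of $G$ into at most $P$ tiles, each either labeled by a pose or declared foreground, and an image $f_j$. This image vanishes on the labeled tiles, and $f_j|_R\in V_R$ on each foreground tile $R$. We denote by $S_j$ the matrix that has the rows of $S(\theta)$ on a tile labeled $\theta$, and zero rows on the foreground tiles.
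\item[(ii)] At most $P$ disjoint nodes, each labeled by a pose. Their union is denoted by $\Omega_j$. The matrix $B_j$ has the rows of $B(\theta)$ on a node labeled $\theta$, and zero rows outside $\Omega_j$.
\item[(iii)] \emph{Visibility.} All but at most $P$ pixels of the support of $x_0$ belong to $\Omega_j$ for at least $\ell/\rho$ values of $j$.
\item[(iv)] \emph{Bounded distortion.} The poses used as labels satisfy $\norm{S(\theta)},\norm{B(\theta)}\leq\rho$. For a tile $X$ contained in a labeled tile, let the \emph{footprint} $\Phi_j(X)\subset G_0$ be the union of the supports of the rows of $S_j$ indexed by $X$. For a node $X$ contained in a labeled node, define $\Phi_j(X)\subset G$ in the same way from $B_j$. For every $j$ and $h$, the footprint of a square of height $h$ has diameter at most $\rho2^h$. Moreover, a set of diameter at most $2^h$ in either grid meets $\Phi_j(X)$ for at most $\rho$ squares $X$ of height $h$.
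\end{enumerate}
The \emph{error} $\Delta\geq0$ of the model for the views $v$ is defined by
\begin{equation}\label{eq:Delta}
\Delta^2=\sum_{j=1}^\ell\Big(\norm{v_j-S_jx_0-f_j}^2+\norm{B_jv_j-x_0}_{\Omega_j}^2\Big).
\end{equation}
\end{definition}

The two terms of \eqref{eq:Delta} measure the mismatch in the frame of the view and in the frame of the scene. By (iv) with $h=0$, each column of $S_j$ or $B_j$ has at most $\rho$ nonzero entries. Each row has norm at most $\rho$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:norm}
\norm{S_j},\ \norm{B_j}\leq\rho^{3/2}.
\end{equation}
The decoder knows $k$, $P$ and $\rho$, but not the background, the partitions or the labels.

\subsection{Measurement matrices}\label{sec:meas}

Fix $0\leq k\leq n$, $1\leq P\leq n$ and an accuracy $0<\eta\leq1/2$. Set
\[
r=\frac k\ell+P,\qquad L=\Big\lceil\log_2\frac{n\ell|\Theta|}{\eta}\Big\rceil,\qquad
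J=\Big\lceil\log_2\frac1\eta\Big\rceil,\qquad p=\min\Big(1,\frac{24\rho L}{\ell}\Big),\qquad \mu=\lceil C_1L^4r\rceil,
\]
where $C_1$ is a large constant that depends on $\rho$.

The \emph{window} of a tile of height $h$ is the set of pixels of $G$ within distance $\rho2^h$ of that tile. A pixel lies in at most $C$ windows of each height. To draw a \emph{mask} of height $h\geq1$, we select each window of height $h$ independently with probability $p_h=p$, and take the union of the selected windows. The mask of height $0$ is all of $G$, and $p_0=1$. We identify a mask with the coordinate projection $M$ onto it.

For each view, each of $J$ rounds and each $h\in\{0,\ldots,H\}$, we draw a block
\begin{equation}\label{eq:block}
A=(p_h\mu)^{-1/2}\,\Gamma M .
\end{equation}
Here $M$ is a mask of height $h$, and $\Gamma$ is a $\mu\times n$ matrix of uniform random signs. All masks and signs are independent. The matrix $A_j$ stacks the $K=J(H+1)\leq L^2$ blocks of view $j$ and is divided by $\sqrt K$. Thus
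\[
m=K\mu\leq CL^6r,\qquad \norm{z}^2\leq\mathbb E\norm{A_jz}^2\leq C\norm{z}^2 .
\]
The distribution of these matrices depends on $\Theta$ only through its cardinality.

After multiplication by $\sqrt K$, the part of $y_j$ that belongs to a block $A$ is $y=Av_j+\nu$, with $\norm{\nu}\leq L\norm{\eps_j}$. Let $\hat v_j$ be the estimate at the start of a round. The block of height $h$ of that round gives the \emph{proxy}
\begin{equation}\label{eq:proxy}
b_{j,h}=\hat v_j+p_hA^{\top}(y-A\hat v_j).
\end{equation}

\subsection{First step of the algorithm}

The first step builds, for every node $Q$, a set $\cZ_Q\subset\R^Q$ of candidates for $x_0|_Q$. A patch on $Q$ may have far too many degrees of freedom to be recovered from one view. Suppose, however, that short lists of candidates are known for the four children of $Q$. The patch is then described by four indices and a few scalars, which one view can determine. We do not know the pose of that view, so we try every pose and keep every outcome. Wrong candidates only lengthen the list, and its length does not compound from one height to the next. The masks spread this work over the views without any knowledge of the poses.

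Precisely, let $\cZ_Q=V_Q=\R$ for nodes of height $0$. Let $Q$ have height $h\geq1$, and let $4\leq t\leq4^h$. We denote by $\cM_Q(t)$ the set of $z\in\R^Q$ for which $Q$ has a partition into at most $t$ strictly smaller nodes $Q'$ with $z|_{Q'}\in\cZ_{Q'}$. For every $j$, $\theta$ and $t$, we compute
\begin{equation}\label{eq:step1}
z_{j,\theta,t}\in\operatorname*{argmin}_{z\in\cM_Q(t)}\norm{z-B(\theta)b_{j,h}}_Q,
\qquad\text{and we set}\qquad
\cZ_Q=V_Q\cup\bigcup_{j,\theta,t}\big(z_{j,\theta,t}+V_Q\big).
\end{equation}
Hence $\cZ_Q$ is a union of at most $2^L$ affine subspaces of dimension at most $\rho$.

\subsection{Second step of the algorithm}

The second step fits each view with a mosaic of warped candidates. Extend all candidates by zero to $G_0$, and let $\cZ=\bigcup_Q\cZ_Q$. For a tile $R$, put
\[
\cY_R=V_R\cup\big\{\big(S(\theta)(z_1+z_2+z_3+z_4)\big)|_R:\ \theta\in\Theta,\ z_1,\ldots,z_4\in\cZ\big\}.
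\]
Let $\cM$ be the set of $z\in\R^G$ for which $G$ has a partition into at most $C_0LP$ tiles $R$ with $z|_R\in\cY_R$. The constant $C_0$ depends on $\rho$ and is fixed before $C_1$. The new estimates are
\begin{equation}\label{eq:step2}
\hat v_j^{\,\rm new}\in\operatorname*{argmin}_{z\in\cM}\norm{z-b_{j,0}},\qquad j=1,\ldots,\ell .
\end{equation}

Each grid has at most $2n$ dyadic squares. Counting partitions and choices of pieces therefore shows the following.
\begin{equation}\label{eq:count}
\parbox{0.85\linewidth}{The set $\cM_Q(t)$ is a union of at most $e^{CtL}$ affine subspaces of dimension at most $Ct$. The same holds for $\cM$, with $t=C_0LP$.}
\end{equation}

Although these sets are large, \eqref{eq:step1} and \eqref{eq:step2} can be solved exactly in polynomial time. The best fit on a square by a single piece requires polynomially many least-squares problems. The best fit by at most $t$ pieces either uses a single piece, or divides the budget $t$ among the four children. Squared errors add over the children, and budgets larger than $n$ are never needed. One pass up the tree of dyadic squares thus finds a minimizer.

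\section{Recovery analysis}\label{sec:analysis}

We now bound the error of Algorithm \ref{alg}. We then apply the bound to several classes of transformations, and show that the number of measurements is nearly optimal.

\begin{algorithm}
\caption{}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} measurements $y_j$, matrices $A_j$, poses $\Theta$, and parameters $k,P,\rho,\eta$.
\STATE \textbf{Initialization:} $\hat v_1=\cdots=\hat v_\ell=0$.
\FOR{each of the $J$ rounds}
\STATE Form the proxies \eqref{eq:proxy} from the blocks of this round.
\STATE 1) For $h=1,\ldots,H_0$, compute $\cZ_Q$ by \eqref{eq:step1} for all nodes $Q$ of height $h$.
\STATE 2) Update $\hat v_1,\ldots,\hat v_\ell$ by \eqref{eq:step2}.
\ENDFOR
\STATE \textbf{Output:} $\hat v=(\hat v_1,\ldots,\hat v_\ell)$.
\end{algorithmic}
\end{algorithm}

\subsection{General recovery result}

\begin{theorem}\label{th:main}
Algorithm \ref{alg} uses $m\leq CL^6(k/\ell+P)$ measurements per view, and a number of arithmetic operations polynomial in $n$, $\ell$, $|\Theta|$ and $\log(1/\eta)$. Fix any views $v$, any noise $\eps$, and any $(k,P)$-model, and let $\Delta$ be the error of this model for $v$. With probability at least $1-\eta$ over the matrices,
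\begin{equation}\label{eq:main}
\norm{\hat v-v}\leq CD\,\Delta+L\norm{\eps}+\eta\norm{v},
\qquad\text{where}\qquad D=1+\frac{\log n}{\log(1+k/\ell+P)} .
\end{equation}
\end{theorem}

We always have $D\leq1+\log_2n$. If $k/\ell+P\geq n^{\gamma}$ for some $\gamma>0$, then $D\leq1+1/\gamma$. Since the model is arbitrary, \eqref{eq:main} compares the output with the best choice of background, foregrounds and poses.

Both steps are analyzed with the following lemma, which is proved in Appendix \ref{app:lemma}. It is essential that the distance on its right-hand side has coefficient one. A larger coefficient would compound over the heights.

\begin{lemma}\label{lem:proj}
Fix a coordinate projection $M$, a number $p'\in(0,1]$, vectors $z,z',\nu$, and a matrix $T$ with $TM=T$. Let $A=(p'\mu)^{-1/2}\Gamma M$ with random signs $\Gamma$, and let $b=z'+p'A^\top(Az+\nu-Az')$. Let $\cF$ be a fixed non-empty union of at most $e^d$ affine subspaces of dimension at most $d$, where $1\leq d\leq\mu$. With probability at least $1-e^{-d}$, every point $\hat z$ of $\cF$ nearest to $Tb$ satisfies
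\[
\norm{\hat z-Tz}\leq\dist(Tz,\cF)+C\norm{T}\sqrt{d/\mu}\,\big(\norm{M(z-z')}+\sqrt{p'}\,\norm{\nu}\big),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:main}]
The bounds on $m$ and on the running time were obtained in Section \ref{sec:method}. We study one round, conditionally on the previous ones. Put
\[
e_j=v_j-\hat v_j,\qquad F_j^2=\norm{e_j}^2+L^2\norm{\eps_j}^2,\qquad F^2=\sum_jF_j^2,\qquad \beta_Q=\dist(x_0|_Q,\cZ_Q).
\]
The constants $C$ in this proof do not depend on $C_1$.

\smallskip
\emph{(a) Few nodes are unsettled.} We say that view $j$ \emph{sees} a node $Q$ if $Q$ is contained in one of the labeled nodes of that view. A node is \emph{common} if at least $\ell/(2\rho)$ views see it, \emph{trivial} if $x_0|_Q\in V_Q$, and \emph{settled} if it is common or trivial. Descendants of common nodes are common. Single pixels are trivial, and $\beta_Q=0$ for every trivial node.

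We claim that there are at most $(1+2\rho)P$ unsettled nodes of each height. Each of them meets the support of $x_0$. By (iii), all but at most $P$ of them contain a pixel that lies in $\Omega_j$ for at least $\ell/\rho$ views. Such a node $Q$ is not common. Hence, for more than $\ell/(2\rho)$ views, the labeled node containing that pixel is strictly inside $Q$. The views have at most $\ell P$ labeled nodes in total, and nodes of one height are disjoint. This proves the claim.

Let $\cS$ be the set of maximal settled nodes. It is a partition of $G_0$, and every settled node lies in one of its members.

\smallskip
\emph{(b) Every common node is measured by a suitable view.} Let $Q$ be a common node of height $h\geq1$, and let view $j$ see $Q$. Choose a tile of height $h$ that meets $\Phi_j(Q)$, and let $W_j(Q)$ be its window. By (iv), $\Phi_j(Q)\subset W_j(Q)$. If the footprint is empty, we put $W_j(Q)=\emptyset$ and regard it as always selected.

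If $u\in W_j(Q)$, then $\Phi_j(Q)$ comes within distance $(\rho+1)2^h$ of $u$. So, by (iv), for fixed $j$ and $h$ a pixel belongs to $W_j(Q)$ for at most $C$ nodes $Q$. Define
\[
\alpha_Q^2=\frac1\ell\sum_{j\text{ sees }Q}\norm{B_jv_j-x_0}_Q^2,\qquad
\omega_Q^2=\frac1\ell\sum_{j\text{ sees }Q}\norm{e_j}_{W_j(Q)}^2 .
\]
We then have
\begin{equation}\label{eq:sums}
\sum_Q\alpha_Q^2\leq\frac{\Delta^2}{\ell},\qquad \sum_Q\omega_Q^2\leq\frac{CF^2}{\ell},
\end{equation}
where the first sum runs over any family of disjoint common nodes, and the second over the common nodes of one height.

We claim that, with probability at least $1-e^{-3L}$, some view $j$ that sees $Q$ has the following properties. Its mask $M$ of height $h$ contains $\Phi_j(Q)$, and
\begin{equation}\label{eq:goodview}
\norm{B_jv_j-x_0}_Q\leq C\alpha_Q,\qquad
\norm{Me_j}^2+pL^2\norm{\eps_j}^2\leq C\big(\omega_Q^2+pF^2/\ell\big).
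\end{equation}
Indeed, by Markov's inequality, each of the conditions
\[
\norm{B_jv_j-x_0}_Q^2\leq12\rho\,\alpha_Q^2,\qquad
\norm{e_j}_{W_j(Q)}^2\leq12\rho\,\omega_Q^2,\qquad
F_j^2\leq12\rho\,F^2/\ell
\]
fails for at most $\ell/(12\rho)$ of the views that see $Q$. At least $\ell/(4\rho)$ of these views thus satisfy all three. If $p=1$, any of them will do.

Suppose that $p<1$, and consider such a view. The window $W_j(Q)$ is selected with probability at least $p$. The squared norm of $e_j$ on the union of the other selected windows has mean at most $Cp\norm{e_j}^2$. Independently of the first event, it is therefore at most $2Cp\norm{e_j}^2$ with probability at least $1/2$. The two events together give the required properties. The views are independent, so the claim fails with probability at most $\exp(-p\ell/(8\rho))=e^{-3L}$.

\smallskip
\emph{(c) Errors propagate additively.} Let $Q$ be as in (b). Fix a partition $\Pi_Q$ of $Q$ into $t_Q\leq8r$ strictly smaller nodes. Condition on the blocks of heights $1,\ldots,h-1$ and on the masks of height $h$. This fixes the set $\cM_Q(t_Q)$ and the first view $j$ with the properties in (b), while the signs of height $h$ remain independent.

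Let $T$ consist of the rows of $B_j$ indexed by $Q$. They are rows of a single matrix $B(\theta)$, so $\norm{T}\leq\rho$. Also $TM=T$. By \eqref{eq:count}, Lemma \ref{lem:proj} applies to $\cF=\cM_Q(t_Q)$ with $d=Ct_QL$, and $3L\leq d\leq\mu$ if $C$ and then $C_1$ are large enough. The triangle inequality gives
\[
\beta_Q\leq\norm{z_{j,\theta,t_Q}-Tv_j}+C\alpha_Q,\qquad
\dist\big(Tv_j,\cM_Q(t_Q)\big)\leq\Big(\sum_{Q'\in\Pi_Q}\beta_{Q'}^2\Big)^{1/2}+C\alpha_Q .
\]
We combine these bounds with the lemma and with \eqref{eq:goodview}. With probability at least $1-2e^{-3L}$,
\begin{equation}\label{eq:rec}
\beta_Q\leq\Big(\sum_{Q'\in\Pi_Q}\beta_{Q'}^2\Big)^{1/2}+\gamma_Q,
\qquad\text{where}\qquad
\gamma_Q^2=C\alpha_Q^2+C\,\frac{t_QL}{\mu}\Big(\omega_Q^2+\frac{pF^2}{\ell}\Big).
\end{equation}

\smallskip
\emph{(d) The lists contain a good background.} Let $g=\lceil\log_4(1+r)\rceil$, so that $g\geq1$ and $4^g\leq8r$. For a non-trivial common node $Q$ of height $h$, let $h^-$ be the largest multiple of $g$ that is strictly less than $h$. We obtain $\Pi_Q$ by starting from $Q$ and repeatedly splitting every non-trivial node of height greater than $h^-$. Then $t_Q\leq4^g$, and $t_Q$ is at most four times the number of splits. Every non-trivial member of $\Pi_Q$ has height $h^-$.

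Let $\cT_1$ be the set of non-trivial members of $\cS$. Let $\cT_{i+1}$ be the set of non-trivial members of the partitions $\Pi_Q$ with $Q\in\cT_i$, and put $\cT=\bigcup_i\cT_i$. These sets depend only on the model. Each $\cT_i$ consists of disjoint common nodes, and at most $\lceil H/g\rceil\leq D$ of the $\cT_i$ are non-empty. No node is split twice in this construction, and there are at most $kH$ non-trivial nodes. Hence $\sum_{Q\in\cT}t_Q\leq4kH$.

Assume that \eqref{eq:rec} holds for all $Q\in\cT$. Minkowski's inequality gives
\[
\Big(\sum_{Q\in\cT_i}\beta_Q^2\Big)^{1/2}\leq\Big(\sum_{Q\in\cT_{i+1}}\beta_Q^2\Big)^{1/2}+\Big(\sum_{Q\in\cT_i}\gamma_Q^2\Big)^{1/2}.
\]
We sum over $i$, and use the Cauchy--Schwarz inequality and \eqref{eq:sums}:
\[
\ell\sum_{Q\in\cS}\beta_Q^2\leq D\ell\sum_{Q\in\cT}\gamma_Q^2
\leq CD^2\Delta^2+C\,\frac{DL}{\mu}\,(rH+pkH)\,F^2 .
\]
For $Q\in\cS$, let $z_Q\in\cZ_Q$ be nearest to $x_0|_Q$, and put $\tilde x_0=\sum_{Q\in\cS}z_Q$. Since $D\leq L$, $H\leq L$ and $pk\leq24\rho Lr$, we obtain
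\begin{equation}\label{eq:background}
\ell\,\norm{\tilde x_0-x_0}^2\leq CD^2\Delta^2+C\,\frac{L^4r}{\mu}\,F^2 .
\end{equation}

\smallskip
\emph{(e) The second step can use this background.} We show that $S_j\tilde x_0+f_j\in\cM$ for every $j$. Start from the partition in (i), and keep its foreground tiles. Let $R$ be a tile of height $h$ inside a labeled tile. By (iv), its footprint meets at most four nodes of height $h'=\min(h+\lceil\log_2\rho\rceil,H_0)$.

If these nodes are all settled, then $\tilde x_0$ agrees on $\Phi_j(R)$ with a sum of at most four of the $z_Q$. As $0\in\cZ$, the restriction of $S_j\tilde x_0+f_j$ to $R$ lies in $\cY_R$, and we keep $R$. We also keep $R$ if it is a single pixel, since then $\cY_R=\R$. Otherwise we split $R$ and treat its children in the same way.

By (iv), a node of height $h'$ meets $\Phi_j(R)$ for at most $C$ tiles $R$ of height $h$. By (a), at most $CP$ tiles of each height are therefore split. The final partition has at most $P+CPH\leq C_0LP$ tiles, which determines our choice of $C_0$. Using \eqref{eq:norm}, we conclude that
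\begin{equation}\label{eq:dist}
\dist(v_j,\cM)\leq\norm{v_j-S_jx_0-f_j}+C\norm{\tilde x_0-x_0}.
\end{equation}

\smallskip
\emph{(f) Contraction.} The set $\cM$ is independent of the blocks of height $0$ of this round. For each view, we apply Lemma \ref{lem:proj} with $T=M=I$, $p'=1$ and $d=CL^2P\in[3L,\mu]$. This gives
\[
\norm{\hat v_j^{\,\rm new}-v_j}\leq\dist(v_j,\cM)+C\sqrt{L^2P/\mu}\;F_j .
\]
We sum the squares over $j$ and insert \eqref{eq:background} and \eqref{eq:dist}. If $C_1$ is large enough,
\[
\norm{\hat v^{\,\rm new}-v}\leq CD\Delta+C\sqrt{L^4r/\mu}\;F
\leq CD\Delta+\tfrac12\big(\norm{\hat v-v}+L\norm{\eps}\big).
\]
Starting from $\hat v=0$, the $J$ rounds yield \eqref{eq:main}.

There are fewer than $n/2$ nodes of positive height, so a round fails with conditional probability at most $(n+\ell)e^{-3L}$. As $J(n+\ell)\leq L2^L\leq e^{2L}$, the total probability of failure is at most $e^{-L}\leq\eta$.
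\end{proof}

All constants in this proof come from norm bounds, dimension bounds and counts of neighboring squares. Each is at most a fixed power of $\rho$.

\subsection{Examples of admissible geometric transformations}\label{sec:examples}

A pair $(u,i)\in G\times G_0$ is a \emph{link} of the pose $\theta$ if $S(\theta)_{ui}\neq0$ or $B(\theta)_{iu}\neq0$. The pose is \emph{regular} if $\norm{S(\theta)},\norm{B(\theta)}\leq\rho$ and any two of its links $(u,i)$ and $(u',i')$ satisfy
\begin{equation}\label{eq:regular}
|u-u'|\leq\rho\,(1+|i-i'|),\qquad |i-i'|\leq\rho\,(1+|u-u'|).
\end{equation}
This is a discrete bi-Lipschitz condition. Throughout this section, $x_0$ is $k$-simple. The models that we construct satisfy Definition \ref{def:model} with a larger constant in place of $\rho$, and the algorithm is run with that constant.

We start with the model \eqref{eq:model}. The foregrounds may have any position and any amplitude.

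\begin{corollary}\label{cor:global}
In \eqref{eq:model}, let the poses $\theta_j\in\Theta$ be regular, and let each $x_j$ have at most $s$ nonzero pixels. Then $v$ has a $(k,P)$-model with $P\leq C(1+s\log n)$ and
\[
\Delta^2\leq C\norm{w}^2+C\sum_j\norm{B(\theta_j)S(\theta_j)x_0-x_0}^2 .
\]
In particular, if $B(\theta_j)S(\theta_j)=I$ for all $j$, then $m\leq CL^7(k/\ell+s+1)$ measurements per view give
\[
\norm{\hat v-v}\leq CD\norm{w}+L\norm{\eps}+\eta\norm{v}
\]
with probability at least $1-\eta$.
\end{corollary}

\begin{proof}
Starting from $G$, split every tile that meets the support of $x_j$, down to single pixels. This gives at most $1+3sH$ tiles. Declare the pixels of that support foreground, with $f_j=v_j$ on them, and label the other tiles by $\theta_j$.

By \eqref{eq:regular}, $B(\theta_j)x_j$ has at most $Cs$ nonzero entries. Let $\Omega_j$ be the complement of its support. In the same way, $\Omega_j$ is a union of at most $1+CsH$ disjoint nodes, which we label by $\theta_j$. At most $2Cs$ pixels are missing from more than half of the sets $\Omega_j$, which gives (iii). Condition (iv) follows from \eqref{eq:regular}.

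The first term of \eqref{eq:Delta} is at most $\norm{w_j}^2$. On $\Omega_j$, we have $B_jv_j-x_0=B(\theta_j)w_j+B(\theta_j)S(\theta_j)x_0-x_0$, which bounds the second term.
\end{proof}

For integer translations that place $G_0$ inside $G$, one takes $B=S^\top$. For a bi-Lipschitz map $\tau$ of the plane and $G_0=G$, as in \cite{PV}, one may take for $B$ the interpolation matrix of $\tau^{-1}$. The last term in the bound on $\Delta$ is then the error made by warping the background and warping it back.

An exact local inverse is not needed when $S$ is well conditioned. Suppose that the nonzero entries of $S$ satisfy \eqref{eq:regular} and that $\rho^{-1}\norm{z}\leq\norm{Sz}\leq\rho\norm{z}$ for all $z$. Take
\[
B=\rho^{-2}\sum_{a=0}^{t-1}\big(I-\rho^{-2}S^\top S\big)^aS^\top,\qquad t=\lceil\rho^4\ln(1/\eta)\rceil .
\]
Then $\norm{BS-I}\leq(1-\rho^{-4})^t\leq\eta$. Each factor $S^\top S$ moves supports by at most $\rho$, so the pose is regular with constant $3t\rho^2$. The corollary thus applies, at the price of further powers of $\log(1/\eta)$ in its constants.

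\medskip
Next, we let different parts of a view move differently, as for a piecewise planar scene or for independently moving objects. We also allow large opaque occluders. Their cost depends on their outline and their own sparsity, and not on their area.

For each view $j$, divide $G$ into regions $U_{j,0},U_{j,1},\ldots$, and give each region with index $a\geq1$ a pose $\theta_{j,a}\in\Theta$. A link $(u,i)$ of $\theta_{j,a}$ is \emph{active} in view $j$ if $u\in U_{j,a}$. A pixel $i\in G_0$ is \emph{visible} in $U_{j,a}$ if every link $(u,i)$ of $\theta_{j,a}$ has $u\in U_{j,a}$.

\begin{corollary}\label{cor:piecewise}
Let the poses $\theta_{j,a}$ be regular, with $B(\theta_{j,a})S(\theta_{j,a})=I$. Assume that, in every view $j$,
\begin{enumerate}
\item[(a)] $v_j-w_j$ agrees with an $s$-simple image on $U_{j,0}$, and with $S(\theta_{j,a})x_0$ on $U_{j,a}$ for $a\geq1$;
\item[(b)] at most $s$ pixels are adjacent to a region other than their own;
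\item[(c)] each pixel outside $U_{j,0}$ has an active link, and each pixel of $G_0$ has at most $\rho$ active links.
\end{enumerate}
Assume also that all but at most $s$ pixels of the support of $x_0$ are visible in at least $\ell/\rho$ views. Then $v$ has a $(k,P)$-model with $P\leq C(1+s\log n)$ and $\Delta\leq C\norm{w}$.
\end{corollary}

The regions are unknown to the decoder. A limited field of view is the special case in which the unobserved pixels belong to $U_{j,0}$ and have value zero.

\medskip
Finally, we treat continuous families. Let $S(\tau)$ be the matrix \eqref{eq:interp} for a map $\tau$, where $\varphi$ is the tensor-product cubic kernel of Keys \cite{Keys} used in \cite{PV}. We call $\tau\colon[0,N-1]^2\to\R^2$ \emph{admissible} if its image contains $[0,N_0]^2$ and
\[
\rho^{-1}|u-u'|\leq|\tau(u)-\tau(u')|\leq c_0|u-u'|\qquad\text{for all }u,u'.
\]
Here $c_0$ is a small absolute constant, so the views oversample the background by a constant factor.

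\begin{corollary}\label{cor:smooth}
Let $v_j=S(\tau_j)x_0+x_j+w_j$, where each $\tau_j$ is admissible and each $x_j$ has at most $s$ nonzero pixels. Let $0<\delta\leq c_0$, and consider one of the following cases.
\begin{enumerate}
\item[(a)] The $\tau_j$ belong to a known family $(\tau_\theta)_{\theta\in[0,1]^q}$ with $|\tau_\theta(u)-\tau_{\theta'}(u)|\leq n^\rho\norm{\theta-\theta'}_\infty$. Put $P_0=1$.
\item[(b)] We have $\tau_j(u)=N\psi_j(u/N)$, where the derivatives of $\psi_j$ of orders $0,\ldots,\kappa$ are continuous and bounded by $\rho$ on $[0,1]^2$, for some integer $\kappa\geq1$. Put $P_0=(n/\delta^2)^{1/\kappa}$.
\end{enumerate}
There is an explicit set $\Theta$, independent of the $\tau_j$, with $|\Theta|\leq(n/\delta)^C$, for which $v$ has a $(k,P)$-model with
\[
P\leq C(P_0+s\log n),\qquad \Delta\leq C\norm{w}+C\delta\sqrt\ell\,\norm{x_0}.
\]
Here $C$ also depends on $q$ or $\kappa$.
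\end{corollary}

Case (a) includes bounded families of affine maps, and of homographies whose denominators stay away from zero. Case (b) covers elastic deformations. For example, deformations of class $C^4$ cost about $n^{1/4}\delta^{-1/2}$ additional measurements per view, up to logarithmic factors, and the running time is polynomial in $n$, $\ell$ and $1/\delta$. Corollaries \ref{cor:piecewise} and \ref{cor:smooth} are proved in Appendix \ref{app:examples}.

\subsection{Optimality of the number of measurements}

A standard dimension argument shows that knowing the poses, or having unlimited computing time, could save only logarithmic factors in Corollary \ref{cor:global}.

\begin{proposition}
Let all poses equal a known $\theta$ with $S(\theta)$ injective, and let $k\leq N_0^2$ and $s\leq n$. Consider any random matrices with $m$ rows per view, and any decoder. Suppose that $\norm{\hat v-v}\leq\norm{v}/2$ with probability at least $0.9$ for each instance of \eqref{eq:model} with $w=0$, $\eps=0$, a $k$-simple background and $s$-sparse foregrounds. Then $m\geq0.6\max(k/\ell,s)$.
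\end{proposition}

\begin{proof}
Consider a linear space of such instances, of dimension $d\geq1$, on which the measurement map has rank at most $m'$. Draw $v$ uniformly from its unit sphere, independently of the scheme. Let $\pi$ be the orthogonal projection onto the kernel of the measurement map in this space.

Given the scheme, $v$ and $v-2\pi v$ have the same distribution and the same measurements. With probability at least $0.8$, the output is within $1/2$ of both, and then $\norm{\pi v}\leq1/2$. Therefore
\[
1-m'/d\leq\mathbb E\norm{\pi v}^2\leq0.8/4+0.2=0.4 .
\]
Backgrounds supported on $k$ fixed pixels, without foregrounds, give $d=k$ and $m'=\ell m$. Foregrounds $x_1$ supported on $s$ fixed pixels, with all other components zero, give $d=s$ and $m'=m$.
\end{proof}

\subsection{Limitations of the result}

The guarantee holds with high probability for each fixed scene and noise, and not simultaneously for all of them. It relies on the masked matrices \eqref{eq:block}. It says nothing about unmasked or Fourier measurements, or about the global behavior of the descent method of \cite{PV}.

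The error \eqref{eq:Delta} is small only if a fully sampled view would approximately determine the part of the background that it shows. Super-resolution is therefore not covered. Neither are transparent foregrounds that have few wavelet coefficients but a large support.

Finally, we have not optimized the powers of $L$, the oversampling constant or the degree of the running time. They are too large for the theorem to be of direct use at ordinary image sizes, and we report no experiments.

\section{Conclusion}\label{sec:conclusion}

We have proved that unregistered and partly occluded views of a scene can be reconstructed in polynomial time, from a number of measurements that is optimal up to logarithmic factors. The result requires no condition on the background beyond its sparsity level, and it extends to piecewise and elastic transformations. The reason is that the poses never have to be searched jointly. It is enough to keep, for every square of the background, a short list that contains one good patch, and one view is enough to pass from small patches to a larger one.

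Two questions remain open. The first is whether $D$ can be replaced by a constant when $m$ is polylogarithmic. The second is whether a similar guarantee holds under the acquisition constraints of magnetic resonance imaging.

\appendix

\section{Proof of Lemma \ref{lem:proj}}\label{app:lemma}

We use the following standard facts \cite[Chapters 2 and 4]{Ver}.
\begin{itemize}
\item A sum of independent signs with coefficient vector $c$ is at most $\sqrt{2t}\,\norm{c}$ in absolute value, with probability at least $1-2e^{-t}$.
\item The product of two such sums, with coefficient vectors $c$ and $c'$, has sub-exponential norm at most $C\norm{c}\norm{c'}$ after centering.
\item An average of $\mu$ independent centered variables of sub-exponential norm at most $\lambda$ is at most $C\lambda(\sqrt{t/\mu}+t/\mu)$ in absolute value, with probability at least $1-2e^{-t}$.
\item The unit sphere of a space of dimension $d'$ has a $1/2$-net with at most $5^{d'}$ points. The norm of a linear form is at most twice its largest absolute value on such a net.
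\end{itemize}

Put $e=z-z'$ and $\xi=T(b-z)$. For a fixed unit vector $a$, let $f=T^\top a$. Then $Mf=f$ and $\norm{f}\leq\norm{T}$, and
\[
\scp{\xi}{a}=\Big(\frac1\mu\scp{\Gamma f}{\Gamma Me}-\scp{f}{Me}\Big)+\sqrt{\frac{p'}{\mu}}\,\scp{\Gamma f}{\nu}.
\]
The first term is an average of $\mu$ independent centered products. The second is a sum of signs whose coefficient vector has norm $\sqrt{p'/\mu}\,\norm{f}\norm{\nu}$. Take $t=8d$ and recall that $d\leq\mu$. With probability at least $1-e^{-6d}$,
\[
|\scp{\xi}{a}|\leq\frac\sigma2,\qquad\text{where}\qquad
\sigma=C\norm{T}\sqrt{d/\mu}\,\big(\norm{Me}+\sqrt{p'}\,\norm{\nu}\big).
\]

The set $\cF-Tz$ lies in at most $e^d$ linear subspaces of dimension at most $d+1$. Their unit spheres have $1/2$-nets with at most $e^d5^{d+1}\leq e^{5d}$ points in total. So, with probability at least $1-e^{-d}$,
\[
|\scp{\xi}{\zeta-Tz}|\leq\sigma\norm{\zeta-Tz}\qquad\text{for all }\zeta\in\cF .
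\]

Let $z^*\in\cF$ be nearest to $Tz$, and put $\delta^*=\norm{z^*-Tz}$ and $\hat\delta=\norm{\hat z-Tz}$. By the choice of $\hat z$, we have $\norm{\hat z-Tz-\xi}^2\leq\norm{z^*-Tz-\xi}^2$. Expanding both sides gives $\hat\delta^2-(\delta^*)^2\leq2\sigma(\hat\delta+\delta^*)$. Hence $\hat\delta\leq\delta^*+2\sigma$. \qed

\section{Piecewise and smooth transformations}\label{app:examples}

\begin{proof}[Proof of Corollary \ref{cor:piecewise}]
Fix a view and drop the index $j$ from its regions and poses. Starting from $G$, split every tile that meets two regions, and every tile $R\subset U_0$ on which the $s$-simple image is not in $V_R$. There are at most $2s$ splits at each height. Label the resulting tiles in $U_a$ by $\theta_a$ for $a\geq1$. Declare those in $U_0$ foreground, with $f_j=v_j-w_j$ on them. This gives (i).

Assign to each $i\in G_0$ the smallest index $a\geq1$ for which it is visible in $U_a$, or the index $0$ if there is none. Since $B(\theta_a)S(\theta_a)=I$, every pixel of $G_0$ has a link under each $\theta_a$. Suppose that two adjacent pixels receive different indices. Then, for some $a$, one of them, say $i$, is visible in $U_a$, and the other, $i'$, is not. So $\theta_a$ has links $(u,i)$ and $(u',i')$ with $u\in U_a$ and $u'\notin U_a$, and $|u-u'|\leq2\rho$. Hence $u$ is within distance $2\rho$ of a pixel of $U_a$ counted in (b). By \eqref{eq:regular}, each pixel counted in (b) accounts for at most $C$ pixels $i$.

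It follows that the index is non-constant on at most $Cs$ nodes of each height. We split these nodes, and label by $\theta_a$ the resulting nodes of index $a\geq1$. This gives (ii), with $\Omega_j$ equal to the set of visible pixels. Condition (iii) holds by assumption.

The diameter bound in (iv) follows from \eqref{eq:regular}. Let $Y$ have diameter at most $2^h$, and let $X$ be a square of height $h$ whose footprint meets $Y$. Each of the $4^h$ pixels of $X$ has an active link for the pose of $X$. The other end of that link is within distance $C2^h$ of $Y$. Every pixel of either grid has at most $C$ active links, so at most $C4^h$ active links end in this neighborhood of $Y$. There are therefore at most $C$ such squares $X$, which proves (iv).

Finally, $v_j-S_jx_0-f_j=w_j$. On $\Omega_j$, visibility gives $B_j(v_j-w_j)=x_0$. By \eqref{eq:norm}, $\Delta\leq C\norm{w}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
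The kernel $\varphi$ is Lipschitz and supported in $[-2,2]^2$. For any $z\in\R^{G_0}$, the function $\sum_iz_i\varphi(\cdot-i)$ is a bicubic polynomial on each closed unit cell, and takes the value $z_i$ at $i$.

\smallskip
\emph{Local inverses.} We attach a pose to any map $\tau'\colon U\to\R^2$ with $U\subset G$. The matrix $S(\tau')$ is given by \eqref{eq:interp} on $U$ and has zero rows elsewhere. Row $i$ of $B(\tau')$ is supported on $\{u\in U:\tau'(u)\in i+[0,1]^2\}$. It consists of the weights $c_u$ of least Euclidean norm such that $\sum_uc_uf(\tau'(u))=f(i)$ for all bicubic polynomials $f$. If there are no such weights of norm at most $2$, the row is zero.

Suppose that $|\tau'-\tau|\leq\delta$ on $U$ for an admissible $\tau$. Then all links of this pose satisfy
\begin{equation}\label{eq:near}
|\tau(u)-i|\leq3 .
\end{equation}
Both matrices have bounded entries and at most $C$ nonzero entries in each row and column. Their norms are thus at most $C$.

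Suppose in addition that $U$ contains every $u\in G$ with $|\tau(u)-i|\leq2$. Every point of the cell $i+[0,1]^2$ is then within $2c_0$ of a sample $\tau'(u)$. Applying this to points at distance at least $2c_0$ from the boundary, we see that every point of the cell is within $4c_0$ of a sample inside the cell. On the finite-dimensional space of bicubic polynomials, the Lipschitz constant on the cell is bounded by a fixed multiple of the supremum. So, if $c_0$ is small enough, $|f(i)|$ is at most twice the maximum of $|f|$ over the samples in the cell. By the Hahn--Banach theorem, the required weights exist with $\sum_u|c_u|\leq2$. Row $i$ of $B(\tau')S(\tau')$ is therefore row $i$ of the identity.

\smallskip
\emph{The set of poses.} In case (a), we take $U=G$ and the maps $\tau_\theta$ with $\theta$ on a grid of mesh at most $\delta n^{-\rho}$. We put $h=H$.

In case (b), consider a ball of radius $5\rho2^h$ in $G$, centered at $u_0\in G$. On this ball, the Taylor polynomial of $\tau_j$ of degree $\kappa-1$ at $u_0$ has error at most $C'N(2^h/N)^\kappa$, where $C'$ depends on $\rho$ and $\kappa$. Choose the largest $h\in\{0,\ldots,H\}$ for which this bound is at most $\delta/2$. Then $(N/2^h)^2\leq CP_0$. If there is no such $h$, then $n\leq CP_0$, and the model with zero background in which every pixel is foreground proves the claim.

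In the variable $(u-u_0)/N$, the Taylor coefficients are bounded by $CN$. Rounding them to multiples of $\delta/\kappa^2$ adds an error of at most $\delta/2$. We let $\Theta$ consist of all polynomial maps with such rounded coefficients, on all such balls. In both cases, $|\Theta|\leq(n/\delta)^C$.

\smallskip
\emph{The model.} Fix $j$. Label each tile of height $h$ by a pose whose domain contains it and whose map is within $\delta$ of $\tau_j$. For a node $Q$ of height $\min(h,H_0)$, consider the pixels $u$ for which $\tau_j(u)$ is within distance $2$ of $Q$. They form a non-empty set of diameter at most $5\rho2^h$. Label $Q$ by a pose whose domain contains this set and whose map is within $\delta$ of $\tau_j$.

Now split as in Corollary \ref{cor:global}, with children inheriting their labels. In $G$, we isolate the support of $x_j$ as foreground. In $G_0$, we discard the at most $Cs$ pixels within distance $3$ of the image of that support under $\tau_j$. This gives (i), (ii) and (iii), with $P\leq C(P_0+s\log n)$. All nonzero entries of $S_j$ and $B_j$ satisfy \eqref{eq:near} for the single bi-Lipschitz map $\tau_j$, which gives (iv).

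Consider the rows of $S_j-S(\tau_j)$ on the labeled tiles, and the rows of $B_jS(\tau_j)-I$ on $\Omega_j$. Since $\varphi$ is Lipschitz and the local inverses are exact on these rows, all their entries are at most $C\delta$ in absolute value. Each of the two submatrices has at most $C$ nonzero entries in each row and column, and hence has norm at most $C\delta$. As $B_jx_j=0$ on $\Omega_j$, both terms of \eqref{eq:Delta} are at most $C(\norm{w_j}+\delta\norm{x_0})^2$. Summing over $j$ completes the proof.
\end{proof}

\end{document}
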